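# Which Rate Functions Can a Consistent Bayes Posterior Have?

Claude

*Autonomous unpublished manuscript*

*Keywords: large deviations, Bayesian nonparametrics, consistency, bootstrap*

**Abstract**

Ganesh and O'Connell showed that Dirichlet posteriors on a compact metric space satisfy a large deviation principle (LDP) governed by the reversed relative entropy. They observed that such a principle implies consistency. We study the converse.

On a compact metric space without isolated points, consider any measurable, permutation invariant rule that assigns a random probability measure to each sample. We construct a single prior whose posterior reproduces this rule, to any prescribed accuracy in the weak topology, on all samples that have no ties and avoid a fixed countable set. If the rule concentrates uniformly at the empirical measure, our version of the posterior is consistent along every data sequence, and uniformly over all sampling laws. Hence, at a non-atomic law $\mu$, every rate function vanishing at $\mu$ occurs for a prior with these consistency properties. One such prior has Sanov's rate function, *not* reversed, at every non-atomic law.

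In contrast, for any prior with convex support, consistency along triangular arrays is equivalent to the upper bound with the reversed relative entropy. It yields the full LDP at a dense set of laws in the model, and at a class of laws outside it.

## 1 Introduction

Throughout, $\Omega$ is a compact metric space and $\mathcal M$ is the set of probability measures on it. We give $\mathcal M$ the weak topology and the Prokhorov metric $d$. A *rate function* is a lower semicontinuous map $I:\mathcal M\to[0,\infty]$. Probability measures $\pi_n$ on $\mathcal M$ satisfy the LDP with rate function $I$ if

$$\limsup_n \frac1n\log\pi_n(F)\le-\inf_F I,\qquad \liminf_n\frac1n\log\pi_n(G)\ge-\inf_G I$$

for closed $F$ and open $G$. The relative entropy $H(\nu|\mu)$ is $\int\log(d\nu/d\mu)\,d\nu$ if $\nu\ll\mu$, and is infinite otherwise. By Sanov's theorem, the empirical measures of an iid sample from $\mu$ satisfy the LDP with rate function $H(\cdot|\mu)$.

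Ganesh and O'Connell found a Bayesian counterpart in which the two arguments change places. When the empirical measures converge to $\mu$, the posteriors satisfy the LDP with rate function $H(\mu|\cdot)$ on the support of the prior. They proved this for any prior whose support contains $\mu$ when $\Omega$ is finite [11], and for Dirichlet priors when $\Omega$ is compact [12]. As they explain in [12], it cannot hold for all priors, because it implies consistency, which can fail [10].

It is natural to ask whether inconsistency is the only obstacle. Is the reversed relative entropy a feature of every posterior that learns the truth?

Posterior large deviations have since been obtained under hypotheses on the likelihood or the prior; see, for example, Grendár and Judge [13], Su and Mukherjee [16] and Feng [8]. Exponential consistency goes back to Schwartz [15], and Xing and Ranneby [17] characterize it under a Kullback–Leibler support condition. The closest work to our question is that of Choi and Ramamoorthi [4], who discuss consistency without an exponential rate. These results do not describe what is possible for a prior that is consistent at *every* law.

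We show that the answer depends on the order of the quantifiers in the definition of consistency.

First, ask for consistency along every infinite data sequence, together with uniform consistency over all iid sampling laws. If $\Omega$ has no isolated points, this places no restriction on the rate function at a non-atomic law $\mu$, except that it vanishes at $\mu$. The reason is a general approximation theorem (Theorem 1). On samples without ties, and off a countable set, any symmetric method of inference is as close as we please to the posterior of one fixed prior, at all sample sizes at once. Efron's bootstrap is an example.

Next, ask for consistency along triangular arrays of data. For a prior with convex support, this forces the upper bound with the reversed relative entropy, and it forces the full LDP at laws satisfying a density condition (Theorem 2). No conjugacy, domination or prior mass condition is assumed. Consistency is required only on the model, yet for a class of misspecified laws it also forces the LDP, and with it concentration at the Kullback–Leibler projection, as in Berk's theorem [3].

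## 2 Arbitrary rate functions

For a sample $x=(x_1,\dots,x_n)$, let $L_x=n^{-1}\sum_i\delta_{x_i}$. We write $xy$ for the concatenation of two samples.

A statement about every sample requires a choice of version of the posterior. Let $\pi$ be a prior on $\mathcal M$ with support $S$. A *posterior system* is a family of probability measures $\pi_x$ on $S$, depending measurably on the finite sample $x$, such that $\pi_\emptyset=\pi$ and, for **every** $x$ and every $m\ge1$,

$$\pi_x(dP)\,P^m(dy)=p^m_x(dy)\,\pi_{xy}(dP),\qquad\text{where } p_x^m=\int P^m\,\pi_x(dP).\tag{1}$$

Thus Bayes' rule continues to apply after any sample has been seen. The case $m=1$ implies the others by iteration.

We write $\mathcal D(\beta)$ for the Dirichlet process with parameter $\beta$. If $\beta$ has full support, then so does $\mathcal D(\beta)$, and Ferguson's formula $\pi_x=\mathcal D(\beta+nL_x)$ defines a posterior system [9].

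Put $r(x)=\int d(P,L_x)\,\pi_x(dP)$, and consider two properties.

**(C1)** $r(x_1,\dots,x_n)\to0$ for every infinite sequence $(x_i)$ in $\Omega$.

**(C2)** $\sup_{\mu\in\mathcal M}\int r\,d\mu^n\to0$.

By (C1), the posterior concentrates at $\mu$ along every sequence whose empirical measures converge to $\mu$. These are the sequences considered in [12]. In particular, the posterior is almost surely consistent at every law. Since $\sup_\mu\int d(L_x,\mu)\,\mu^n(dx)\to0$, property (C2) says that it is consistent uniformly in the sampling law.

A *rule* is a family $\Gamma_x$ of probability measures on $\mathcal M$ that depends measurably on the sample $x$ and is invariant under permutations of $x$. No relation between different sample sizes is required. The rule is *centred* if

$$\sup_{x\in\Omega^n}\int d(Q,L_x)\,\Gamma_x(dQ)\to0.$$

**Theorem 1** *Suppose $\Omega$ has no isolated points. Let $\Gamma$ be a rule, $\lambda$ a non-atomic probability measure on $\Omega$, and $(a_n)$ a sequence of positive numbers. There exist a countable set $N\subset\Omega$, a prior with support $\mathcal M$, and a posterior system for it, with the following properties.*

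*(a) Let $n\ge 1$, and let $x\in\Omega^n$ have distinct entries, none in $N$. Then $P\sim\pi_x$ and $Q\sim\Gamma_x$ can be coupled so that*

$$\Pr\big(d(P,Q)>a_n\big)\le a_n.$$

*Every version of the posterior agrees with $\pi_x$ for $\lambda^n$-almost all $x$.*

*(b) If $\Gamma$ is centred, then (C1) and (C2) hold.*

**Corollary:** Suppose $\Omega$ has no isolated points. In each of the following cases there is a prior with full support, and a posterior system satisfying (C1) and (C2), such that under iid sampling from $\mu$ the posteriors almost surely satisfy the LDP with rate function $I$.

1. The law $\mu$ is a given non-atomic law, and $I$ is any rate function with $I(\mu)=0$.
2. The law $\mu$ ranges over all non-atomic laws, and $I=H(\cdot|\mu)$.
3. The law $\mu$ ranges over all non-atomic laws, and $I=J(\mu,\cdot)$, where $J:\mathcal M^2\to[0,\infty)$ is any given continuous function that vanishes on the diagonal.

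In cases 2 and 3, one prior serves for all $\mu$.

**Remark:** Consistency implies $I(\mu)=0$, so case 1 describes all possible rate functions at a non-atomic law. Taking $J=0$ gives a uniformly consistent posterior that is exponentially consistent at no non-atomic law. When $\mu\ll\lambda$, these LDPs hold for every version of the posterior.

We now construct the prior. Its main component guesses the sample, puts a tiny mass on each guessed point, and uses the remaining mass to imitate $\Gamma$. Two Dirichlet components outweigh it when the guess is wrong. Priors that track the data are familiar from the inconsistency example of Barron, Schervish and Wasserman [1]. The difficulty here is to retain consistency. For this, the imitation is placed on a finite set that encodes the guess, so that an iid sample is unlikely both to match the guess and to visit that set.

We may assume that $a_n\le1/n$. Fix a countable base of non-empty open sets in $\Omega$. A *key of order $K$* is a collection of $K$ disjoint members of the base. Enumerate the keys. For a set $z$ of $K\ge1$ points, let $h(z)$ be the first key of order $K$ each of whose members contains a point of $z$.

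Cover $\Omega$ by $m_K$ open balls of radius $a_K/4$. For each key $j$ of order $K$, form a set $C_j$ by choosing one point from each ball. Every ball is infinite, so all the chosen points, for all keys, can be taken distinct. Put

$$N=\bigcup_jC_j,\qquad C(z)=C_{h(z)}.$$

The set $N$ is countable and dense. Fix a probability measure $\alpha$ on $N$ that charges every point of $N$.

Let $M_K=K+m_K$ and $q_K(n)=(2M_Kn)^{M_K+1}$. Choose an integer $t_K\ge K$ so large that, with $\epsilon_K=\exp(-\sqrt{t_K})$,

$$q_K(n)\exp\big((K+1)\sqrt n-2n^{3/4}\big)\le\frac1n\quad\text{for all }n\ge t_K,\tag{2}$$

$$\epsilon_K^{1/2}\,K\,(et_K)^{K+1}q_K(t_K)\le\frac{a_K}{2t_K}.\tag{3}$$

This is possible because $q_K$ is a polynomial.

Let $z\subset\Omega\setminus N$ have $K$ points. Let $\alpha_z$ be the sum of $\alpha$ and the uniform probability measure on $z\cup C(z)$. For $u\in z$, let $\alpha_{z,u}$ be $\alpha_z$ with its atom at $u$ removed. Let $B_z$ be the law of

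$$P=\epsilon_K\sum_{u\in z}\delta_u+(1-K\epsilon_K)\,Q^*,\tag{4}$$

where $Q\sim\Gamma_z$ and $Q^*$ is the image of $Q$ under a fixed Borel nearest-point map onto $C(z)$. That map moves points by at most $a_K/2$, and $K\epsilon_K\le a_K/2$ by (3). Hence

$$d(P,Q)\le a_K.\tag{5}$$

Define a measure on $\mathcal M$, of total mass at most 3, by

$$\rho_z=\frac1K\sum_{u\in z}\mathcal D(\alpha_{z,u})+\epsilon_KB_z+\epsilon_K^{K+3/2}\,\mathcal D(\alpha_z).\tag{6}$$

It remains to randomize $z$. Set $w_0=0$, $w_1=1$ and $w_{K+1}=w_K\epsilon_K^{K+1}a_K/12$ for $K\ge1$. For a finite set $A\subset\Omega\setminus N$, define a measure $\Lambda_A$ on finite sets by

$$\int F\,d\Lambda_A=\sum_{l\ge0}\frac{w_{|A|+l}}{l!}\int F\big(A\cup\{u_1,\dots,u_l\}\big)\,\lambda^l(du).$$

Since $\lambda$ is non-atomic, the added points are almost surely distinct and outside $A\cup N$.

For a sample $x$, let $x^\circ$ be the set of its values outside $N$, and let $\ell_x(P)=\prod_iP(\{x_i\})$. Put

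$$\tilde\pi_x(dP)=\ell_x(P)\int\rho_z(dP)\,\Lambda_{x^\circ}(dz),\qquad Z_x=\tilde\pi_x(\mathcal M),\qquad\pi_x=\tilde\pi_x/Z_x.\tag{7}$$

The prior is $\pi_\emptyset$.

Call a sample *generic* if its entries are distinct and outside $N$. Let $E_n$ be the set of $x\in\Omega^n$ such that:

- the entries outside $N$ are distinct, and their number $K$ satisfies $K\ge1$ and $t_K\ge n$;
- at least one entry lies in $N$, and all such entries lie in $C(x^\circ)$.

The next three lemmas are proved in the appendix.

**Lemma 1** *Formula (7) defines a posterior system for a prior with support $\mathcal M$. Moreover, $\lambda^n\ll p_\emptyset^n$ for every $n$.*

**Lemma 2** *If $x\in\Omega^n$ is generic, then $\pi_x\ge(1-a_n)B_{x^\circ}$.*

**Lemma 3** *There are numbers $\eta_n\to0$ such that $r(x)\le\eta_n$ whenever $x\in\Omega^n$ is neither generic nor in $E_n$.*

**Proof of Theorem 1:** Lemma 2 and (5) give the coupling in (a). Two versions of the posterior agree $p_\emptyset^n$-almost everywhere, so the rest of (a) follows from Lemma 1.

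Suppose $\Gamma$ is centred. For generic $x\in\Omega^n$, the coupling gives

$$r(x)\le\int d(Q,L_x)\,\Gamma_x(dQ)+2a_n.$$

Together with Lemma 3, this shows that

$$\sup\{r(x):x\in\Omega^n\setminus E_n\}\to0.\tag{8}$$

Consider an infinite sequence. If it never visits $N$, none of its initial segments lies in any $E_n$. Otherwise, its first entry in $N$ belongs to $C_j$ for a unique key $j$, of order $K$ say. Its initial segment of length $n$ can then lie in $E_n$ only if $n\le t_K$. Thus (8) implies (C1).

Now let $X\sim\mu^n$. Condition on the set of indices $i$ with $X_i\in N$, and on the values of those $X_i$. If $E_n$ is still possible, these values determine a key $j$. Its order $K$ is the number of remaining entries, and $t_K\ge n$.

The remaining entries are conditionally iid. On $E_n$ they fall one in each of the $K$ disjoint members of $j$. If these members have conditional probabilities $b_1,\dots,b_K$, the chance of this is

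$$K!\,b_1\cdots b_K\le K!/K^K\le1/K.$$

Therefore

$$\sup_\mu\mu^n(E_n)\le\frac1{\min\{K:t_K\ge n\}}\to0.$$

Since $r\le1$, this and (8) give (C2). ∎

**Proof of the Corollary:** Apply Theorem 1 with $a_n=e^{-n^2}$. Under a non-atomic $\mu$, almost surely every initial segment $x$ of the data is generic, and $L_x\to\mu$. By (a), the measures $\pi_x$ and $\Gamma_x$ are then exponentially equivalent, so an LDP for the latter passes to the former [5, Theorem 4.2.13]. It suffices to find a centred rule with the required LDP whenever $L_x\to\mu$.

In case 2, let $\Gamma_x$ be the law of the empirical measure of $n$ iid draws from $L_x$. This is the bootstrap, and it is centred. We use the following known form of Sanov's theorem [2, 7]: if $\mu_n\to\mu$ weakly, the empirical measures of $n$ iid draws from $\mu_n$ satisfy the LDP with rate function $H(\cdot|\mu)$.

In case 3, choose a dense sequence $(\nu_i)$ in $\mathcal M$, and let $\Gamma_x$ be proportional to

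$$\delta_{L_x}+n^{-2}\sum_{i=1}^ne^{-nJ(L_x,\nu_i)}\delta_{\nu_i}.\tag{9}$$

The second term has mass at most $1/n$, so the rule is centred. Also, $J(L_x,\cdot)\to J(\mu,\cdot)$ uniformly. The lower bound for an open set follows by keeping a single suitable $\nu_i$. The upper bound is trivial for a closed set containing $\mu$. Any other closed set $F$ eventually excludes $L_x$, and then has mass at most $\exp(-n\inf_FJ(L_x,\cdot))$.

In case 1, use (9) with $I(\nu_i)$ in place of $J(L_x,\nu_i)$. Choose the $\nu_i$ so that the points $(\nu_i,I(\nu_i))$ are dense in the graph of $I$ over $\{I<\infty\}$. The same argument applies. ∎

## 3 The LDP under stability

We now allow any compact metric space $\Omega$, any prior, and any posterior system for it. As before, $S$ is the support of the prior.

An *array converging to $\mu$* is a sequence of samples $x^n\in\Omega^n$ with $L_{x^n}\to\mu$. The samples need not extend one another. The system is *stable at $\mu$* if $r(x^n)\to0$ for every such array.

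By compactness, stability at every point of $\mathcal M$ means that $\sup_{x\in\Omega^n}r(x)\to0$. Diaconis and Freedman [6] studied this kind of uniformity on finite spaces. By (8), the systems of Theorem 1(b) can fail to have it only on the sets $E_n$.

Let

$$S(\mu)=\{\nu\in S:\ C^{-1}\mu\le\nu\le C\mu\text{ for some finite }C\},$$

and call $\mu\in\mathcal M$ *regular* if $S(\mu)$ is dense in $S$. If $\mu$ is regular or belongs to $S$, define

$$I_\mu(\nu)=\begin{cases}H(\mu|\nu)-\min_{\nu'\in S}H(\mu|\nu'),&\nu\in S,\\ \infty,&\nu\notin S.\end{cases}$$

**Theorem 2**

*(a) Suppose the system is stable at $\mu$. Then $\limsup_nn^{-1}\log\pi_{x^n}(U^c)<0$ for every neighbourhood $U$ of $\mu$ and every array converging to $\mu$.*

*(b) Suppose $S$ is convex. The system is stable at every point of $S$ if and only if, for every $\mu\in S$ and every array converging to $\mu$, the posteriors satisfy the large deviation upper bound with rate function $I_\mu$.*

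*(c) Suppose $S$ is convex and the system is stable at every point of $S$. Let $\mu$ be regular. Assume either that $\mu\in S$, or that $H(\mu|\nu)<\infty$ for all $\nu\in S$. Then, along every array converging to $\mu$, the posteriors satisfy the LDP with rate function $I_\mu$.*

**Remark:** When $S=\mathcal M$, the regular laws are those with full support. Regular laws are dense in every convex $S$. Indeed, let $(\kappa_i)$ be dense in $S$, let $\nu\in S$, and put $\mu=(1-s)\nu+s\sum_{i\ge1}2^{-i}\kappa_i$ with $0<s<1$. Then $S(\mu)$ contains $(1-u)\kappa_i+u\mu$ for all $i$ and all $u\in(0,1)$.

Fix an array converging to $\mu$. Every subsequence of the posteriors has a further subsequence that satisfies an LDP, with the same normalization by $n$. To see this, diagonalize over a countable base of the compact space $\mathcal M$ and apply [5, Theorem 4.1.11].

Let $I$ be any rate function obtained in this way. It is infinite off $S$, and its minimum is zero. To prove the upper bound it suffices to show that every such $I$ satisfies $I\ge I_\mu$. To prove the LDP it suffices to show equality. Wherever $H(\mu|\nu)$ is finite, put

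$$c(\nu)=I(\nu)-H(\mu|\nu)\in(-\infty,\infty].$$

The next two lemmas, also proved in the appendix, need no convexity. The first comes from enlarging the sample by observations drawn from the posterior predictive law. The second follows by an envelope argument of the kind used for proper scoring rules [14].

**Lemma 4** *Let $t>0$ and $\kappa\in\mathcal M$, and suppose the system is stable at $\nu=(\mu+t\kappa)/(1+t)$. Then, for all $\nu'\in\mathcal M$,*

$$I(\nu)+tH(\kappa|\nu)\le I(\nu')+tH(\kappa|\nu').$$

**Lemma 5** *Let $C>1$. If the system is stable at $\nu$, $\mu\le C\nu$ and $H(\nu|\nu')<\infty$, then $H(\mu|\nu')<\infty$ and*

$$c(\nu)\le c(\nu')+C\,H(\nu|\nu').\tag{10}$$

*Consequently, $c$ is constant along any path $(\nu_s)_{a\le s\le b}$ of points of stability such that $\mu\le C\nu_s$ for all $s$ and $\sup_{|s-u|\le h}H(\nu_s|\nu_u)=o(h)$ as $h\to0$.*

**Proof of Theorem 2:** (a) Let $f:\Omega\to[0,1]$ be continuous, let $\eta>0$, and write $P(f)=\int f\,dP$. By stability, there is a $\theta>0$ such that, for all large $n$,

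$$p^1_{x^ny}(f)\le\mu(f)+\eta$$

for every sample $y$ of length at most $\theta n$. Applying (1) repeatedly, we get

$$\int P(f)^m\,\pi_{x^n}(dP)\le(\mu(f)+\eta)^m,\qquad m=\lfloor\theta n\rfloor.$$

By Markov's inequality, the posterior mass of $\{P:P(f)\ge\mu(f)+2\eta\}$ decays exponentially. Finitely many sets of this form cover $U^c$.

(b) The upper bound implies stability, because $H(\mu|\cdot)$ has a positive infimum on each compact set not containing $\mu$.

Assume from now on that $S$ is convex and that the system is stable on $S$. Take $\nu_0\in S$ with $\mu\le C\nu_0$, where $C>1$. For $\nu\in S$, set $\nu_s=(1-s)\nu_0+s\nu$. For $s,u\in(0,1)$ we have $\mu\le C\nu_s/(1-s)$, and the log-sum inequality gives

$$H(\nu_s|\nu_u)\le s\log\frac su+(1-s)\log\frac{1-s}{1-u}\le\frac{(s-u)^2}{u(1-u)}.$$

By Lemma 5, $c(\nu_s)$ has a constant value $c^*$ for $0<s<1$. Also $H(\nu_0|\nu_s)\le-\log(1-s)$. Letting $s\to0$ in (10), we obtain

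$$c(\nu_0)\le c^*.\tag{11}$$

If $\mu\in S$, take $\nu_0=\mu$. Then $c^*\ge I(\mu)\ge0$. Lemma 4, applied at $\nu_s$ with $\kappa=\nu'=\nu$ and $t=s/(1-s)$, gives

$$I(\nu)\ge I(\nu_s)\ge H(\mu|\nu_s).$$

Let $s\to1$. Lower semicontinuity of relative entropy gives $I(\nu)\ge H(\mu|\nu)$, which proves (b).

(c) Fix $\nu_0\in S(\mu)$, taking $\nu_0=\mu$ if $\mu\in S$, and put $c_0=c(\nu_0)$. The set $S(\mu)$ is convex. On a closed segment within it all density ratios are uniformly bounded, so $H(\nu_s|\nu_u)=O((s-u)^2)$. By Lemma 5, $c=c_0$ on $S(\mu)$.

Let $\nu\in S$, with $\nu_s$ and $c^*$ as above. Choose $\kappa_i\in S(\mu)$ converging to $\nu$. The measures $(1-s)\nu_0+s\kappa_i$ belong to $S(\mu)$, dominate $(1-s)\nu_0$, and converge to $\nu_s$. Since $I$ is lower semicontinuous,

$$c^*+H(\mu|\nu_s)=I(\nu_s)\le c_0+H(\mu|\nu_0)-\log(1-s).$$

Letting $s\to0$ gives $c^*\le c_0$, so $c^*=c_0$ by (11). Now let $s\to1$. By convexity of $H(\mu|\cdot)$,

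$$I(\nu)\le\liminf_{s\to1}I(\nu_s)\le c_0+H(\mu|\nu).\tag{12}$$

If $\mu\in S$, stability gives $c_0=I(\mu)=0$. Then (12) and part (b) show that $I=I_\mu$.

Suppose instead that $H(\mu|\cdot)$ is finite on $S$. Since $\nu_0$ is bounded by a multiple of $\mu$, we have $H(\nu_0|\nu)<\infty$. Put $g=d\nu_0/d\nu$ and $\phi(v)=v\log v-v+1$. Then

$$\frac{H(\nu_s|\nu)}{1-s}=\int\frac{\phi\big(1+(1-s)(g-1)\big)}{1-s}\,d\nu.$$

The integrand tends to zero as $s\to1$. By convexity it lies between $0$ and the integrable function $\phi(g)$, so the integral tends to zero as well. By (10),

$$c_0=c(\nu_s)\le c(\nu)+\frac{C}{1-s}H(\nu_s|\nu),$$

and hence $c_0\le c(\nu)$. With (12), this shows that $I=c_0+H(\mu|\cdot)$ on $S$. Since $\min I=0$, we conclude that $I=I_\mu$. ∎

## 4 Conclusion

The reversed relative entropy is not a consequence of Bayes' rule and consistency in the usual senses. For convex models, it does follow from consistency along arrays, to the extent stated in Theorem 2. Two examples on $[0,1]$ show that part (c) needs hypotheses on both $\mu$ and $S$.

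*Regularity cannot be dropped.* Take the equal mixture of $\mathcal D(\beta_0)$ and $\mathcal D(\beta_1)$, where $\beta_0$ and $\beta_1$ are the uniform probability measures on $[0,1/2]$ and $[0,1]$. Its posteriors are mixtures of the two Dirichlet posteriors, so the system is stable everywhere. After $n$ distinct observations in $[0,1/2]$, the open set $\{P:P((1/2,1])>0\}$ has posterior mass at most $2^{-n}$. Yet $H(\beta_0|\cdot)$ has infimum zero on this set.

*Convexity cannot simply be dropped.* Let $A$ be a dense Borel set with dense complement. Put equal prior mass on Lebesgue measure and on the density proportional to $(y+1/2)\exp(\eta1_A(y))$, and use Bayes' formula. For small $\eta>0$ the system is stable at both laws. Arrays in $A$ and arrays in its complement can both converge to Lebesgue measure, and their exponents differ by $\eta$.

The priors of Theorem 1, like the Dirichlet process, live on discrete measures, and the approximation is in the weak topology. We have not determined which rate functions occur at laws with atoms, or for priors carried by a dominated model.

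## A Proofs

**Proof of Lemma 1:** We have $Z_x\le3\sum_Kw_K<\infty$. If $z\supset x^\circ$, then $\alpha_z$ charges every entry of $x$, so $\int\ell_x\,d\mathcal D(\alpha_z)>0$. Hence $Z_x>0$. The map $h$ is Borel, so the kernels in (7) are measurable. Each $\alpha_z$ has full support, and therefore so does the prior.

By symmetry of $\lambda^l$, for any non-negative measurable $G$,

$$\int\sum_{y\in z\setminus A}G(z,y)\,\Lambda_A(dz)=\int\!\!\int G(z,y)\,\Lambda_{A\cup\{y\}}(dz)\,\lambda(dy).\tag{13}$$

Under $\rho_z$, the measure $P$ is carried by the countable set $z\cup N$. Thus, for non-negative measurable $F$,

$$\int\!\!\int F(P,y)\,P(dy)\,\tilde\pi_x(dP)=\int\!\!\int\sum_{y\in z\cup N}\ell_{xy}(P)F(P,y)\,\rho_z(dP)\,\Lambda_{x^\circ}(dz).$$

For $y\in x^\circ\cup N$ we have $(xy)^\circ=x^\circ$. To the other terms of the sum we apply (13). The right side becomes

$$\sum_{y\in x^\circ\cup N}Z_{xy}\int F(P,y)\,\pi_{xy}(dP)+\int Z_{xy}\int F(P,y)\,\pi_{xy}(dP)\,\lambda(dy).$$

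Dividing by $Z_x$ proves (1) for $m=1$. It also shows that $p_x^1$ has the strictly positive density $Z_{xy}/Z_x$ with respect to the sum of $\lambda$ and counting measure on $x^\circ\cup N$. By iteration, $\lambda^n\ll p^n_\emptyset$. ∎

**Proof of Lemma 2:** The only set of size $n$ that contributes to (7) is $z=x^\circ$, and it has weight $w_n$. Consider the three terms of (6) for this $z$.

The first contributes nothing, since each $\alpha_{z,u}$ omits an observed value. By (4), $\ell_x=\epsilon_n^n$ almost surely under $B_z$, so the second contributes exactly $w_n\epsilon_n^{n+1}B_z$. The third contributes mass at most

$$w_n\epsilon_n^{n+3/2}\le\tfrac12a_nw_n\epsilon_n^{n+1},$$

by (3).

Larger sets contribute mass at most

$$3\sum_{K>n}w_K\le6w_{n+1}=\tfrac12a_nw_n\epsilon_n^{n+1}.$$

Hence $\pi_x\ge(1+a_n)^{-1}B_z\ge(1-a_n)B_z$. ∎

**Proof of Lemma 3:** Define

$$\gamma_n=\sup\Big\{\int d(P,L_x)\,\mathcal D(\beta+nL_x)(dP):\ x\in\Omega^n,\ \beta(\Omega)\le2\Big\}.$$

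Let $f$ be continuous with $|f|\le1$. Under any of these Dirichlet laws, $P(f)$ has mean within $4/n$ of $L_x(f)$ and variance at most $1/n$. Since $\mathcal M$ is compact, it follows that $\gamma_n\to0$. We prove the lemma with

$$\eta_n=\gamma_n+n^{-1/8}+n^{-1}.$$

By (7), $\pi_x$ is a mixture, over sets $z\supset x^\circ$, of the normalizations of $\ell_x\rho_z$. Fix such a set $z$, of size $K$, and drop the subscript $K$ from $\epsilon_K,t_K,q_K,M_K$.

Each Dirichlet term in (6) either has zero likelihood or is updated to $\mathcal D(\beta+nL_x)$ with $\beta(\Omega)\le2$. It therefore suffices to show that

$$R:=\frac{\epsilon\int_{\{d(P,L_x)>n^{-1/8}\}}\ell_x\,dB_z}{\int\ell_x\,d\rho_z}\le\frac1n.\tag{14}$$

If $x$ has an entry outside $z\cup C(z)$, then $R=0$. Assume it has none. Let $n_v$ be the multiplicity of each value $v$ occurring in $x$. There are at most $M$ such values.

We first bound the Dirichlet likelihoods from below. Suppose $\beta(\Omega)\le2$ and $\beta(\{v\})\ge1/M$ for each value $v$ in $x$. The moment formula for the Dirichlet distribution gives

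$$\int\ell_x\,d\mathcal D(\beta)\ge\frac{\prod_v\big(M^{-1}(n_v-1)!\big)}{(n+1)!}\ge\frac1{q(n)}\,\frac{\prod_vn_v!}{n!}\ge\frac{\ell_x(L_x)}{q(n)}.\tag{15}$$

The last step holds because a multinomial probability is at most 1. The bound applies to $\alpha_z$, and to $\alpha_{z,u}$ whenever $u$ does not occur in $x$.

We next bound the likelihood of a measure $P$ of the form (4). By Pinsker's inequality,

$$\frac{\ell_x(P)}{\ell_x(L_x)}=e^{-nH(L_x|P)}\le e^{-2n\,d(P,L_x)^2}.\tag{16}$$

Let $s$ be the number of entries of $x$ that lie in $z$. They contribute at most $(n\epsilon)^s$ to this likelihood ratio. If $s<n$, the other entries contribute at most $(n/(n-s))^{n-s}\le e^s$, by maximizing over the masses of their values. Thus

$$\ell_x(P)\le(en\epsilon)^s\,\ell_x(L_x).\tag{17}$$

Note that $et\epsilon\le1$ by (3). There are three cases.

*Case 1: $n>t$.* Keep only the last term of (6) in the denominator of (14). By (15), (16) and (2),

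$$R\le\epsilon^{-(K+1/2)}q(n)\,e^{-2n^{3/4}}\le1/n.$$

*Case 2: $n\le t$, and some $u\in z$ does not occur in $x$.* Keep only the term $K^{-1}\mathcal D(\alpha_{z,u})$. By (15), (17) and (3),

$$R\le\epsilon Kq(t)\le1/t\le1/n.$$

*Case 3: $n\le t$ and $s\ge K+1$.* Keep only the last term of (6). By (15), (17) and (3),

$$R\le\epsilon^{-(K+1/2)}(et\epsilon)^{K+1}q(t)=\epsilon^{1/2}(et)^{K+1}q(t)\le1/n.$$

If none of these cases applies, then $n\le t$, every point of $z$ occurs exactly once in $x$, and all other entries lie in $C(z)$. Then $z=x^\circ$, and $x$ is generic or belongs to $E_n$. Both possibilities were excluded, so (14) holds. ∎

**Proof of Lemma 4:** We may assume that the right side is finite. All limits in $n$ are taken along the subsequence that defines $I$.

Choose successively finer finite Borel partitions $\mathcal A_k$ of $\Omega$, with mesh tending to zero, whose cells have boundaries of measure zero under both $\nu$ and $\nu'$. Put

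$$H_k(\kappa|P)=\sum_{A\in\mathcal A_k}\kappa(A)\log\frac{\kappa(A)}{P(A)}.$$

For any two probability measures, these sums increase to the relative entropy; see [12, Lemma 3].

Fix $k$ and $\eta>0$. We have $\nu(A)>0$ whenever $\kappa(A)>0$. We can therefore choose a closed neighbourhood $U$ of $\nu$ on which

$$I\ge\min\{I(\nu)-\eta,\,1/\eta\},\qquad H_k(\kappa|\cdot)\ge H_k(\kappa|\nu)-\eta,$$

and on which $P(A)$ is bounded away from zero for each $A\in\mathcal A_k$ with $\kappa(A)>0$. By stability, there is a neighbourhood $V$ of $\nu$ such that $\pi_w(U)\ge1/2$ for every sufficiently long sample $w$ with $L_w\in V$.

Let $l\ge k$ and $m=\lfloor tn\rfloor$. Choose non-negative integers $m_A$, for $A\in\mathcal A_l$, with sum $m$, such that $m_A/m\to\kappa(A)$ and $m_A=0$ when $\kappa(A)=0$. Let $T$ be the set of $y\in\Omega^m$ having exactly $m_A$ entries in each cell $A$.

Uniformly over $y\in T$, the distance $d(L_y,\kappa)$ is at most the mesh of $\mathcal A_l$ plus $o(1)$. We can therefore fix $l$ so that $L_{x^ny}\in V$ for all $y\in T$ and all large $n$. By (1),

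$$\int_UP^m(T)\,\pi_{x^n}(dP)=\int_T\pi_{x^ny}(U)\,p_{x^n}^m(dy)\ge\frac12\int P^m(T)\,\pi_{x^n}(dP).\tag{18}$$

For any $y\in T$, the standard bounds on multinomial probabilities [5, Lemma 2.1.9] give

$$(m+1)^{-|\mathcal A_l|}e^{-mH_l(L_y|P)}\le P^m(T)\le e^{-mH_l(L_y|P)}.$$

Uniformly for $P\in U$,

$$H_l(L_y|P)\ge H_k(L_y|P)\ge H_k(\kappa|\nu)-\eta-o(1).$$

Since $H(\kappa|\nu')<\infty$, there is also an open neighbourhood $U'$ of $\nu'$ on which, uniformly,

$$H_l(L_y|P)\le H(\kappa|\nu')+\eta+o(1).$$

Restrict the last integral in (18) to $U'$. Apply the large deviation upper bound to $U$ and the lower bound to $U'$. This gives

$$\min\{I(\nu)-\eta,\,1/\eta\}+tH_k(\kappa|\nu)\le I(\nu')+tH(\kappa|\nu')+2t\eta.$$

Let $\eta\to0$, and then $k\to\infty$. ∎

**Proof of Lemma 5:** Set $t=C-1$ and $\kappa=(C\nu-\mu)/t$. Then $\kappa\in\mathcal M$ and $\nu=(\mu+t\kappa)/(1+t)$.

Since $H(\nu|\nu')<\infty$, the function $\log(d\nu/d\nu')$ is $\nu$-integrable. Both $\mu$ and $\kappa$ are bounded by multiples of $\nu$. Hence all terms in the following identity are finite:

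$$t\big[H(\kappa|\nu')-H(\kappa|\nu)\big]=\int\log\frac{d\nu}{d\nu'}\,d(C\nu-\mu)=C\,H(\nu|\nu')-H(\mu|\nu')+H(\mu|\nu).$$

Substituting this in Lemma 4 gives (10).

For the last assertion, divide any subinterval of $[a,b]$ into $j$ equal parts, and apply (10) to consecutive points. The errors sum to $j\cdot o(1/j)$, which tends to zero. Thus the value of $c$ at one endpoint is at most its value at the other. Reversing the direction gives equality. ∎
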